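# The Number of Tests Needed to Cover an Unknown Flow Graph

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the flow graph of a program is given, a smallest set of tests traversing every edge can be found by a minimum-flow computation. This paper considers a tester that is not given the graph. The tester may follow any edge and recognizes vertices it has seen, but it learns where an edge leads only by traversing it. We show that if $w$ tests suffice when the graph is known, then $2^w$ tests suffice when it is not, however large the graph is. In the worst case $2^w$ tests are also necessary, even for a randomized tester. For acyclic graphs the worst case lies between $2^{\lfloor\sqrt w\rfloor-1}$ and $2^{w-1}$. If the vertices display addresses compatible with the order of the strong components, then $w^{O(\log w)}$ tests suffice for $w\ge2$.

## 1. Testing Sets for Unknown Flow Graphs

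A common goal in testing is to exercise every transition of a system with as few runs as possible. Ntafos and Hakimi [1979] treated this as a path-covering problem, and Aho and Lee [1987] solved it and several related problems efficiently by balancing flows. These methods start from a complete flow graph. Often, however, the graph has to be discovered by running the system. We ask how many additional runs this ignorance costs.

A *flow graph* $G$ is a finite directed graph, possibly with parallel edges, having $n$ vertices and $m$ edges. It has a *source* $s$ with no incoming edge and a *sink* $t$ with no outgoing edge. A *test* is a walk from $s$ to $t$, and we assume that every vertex lies on some test. As in the earlier work, every such walk is regarded as executable. The *width* of $G$ is the least number of tests that together traverse all edges. It is the optimum of Problem $CP_1^{(2)}$ of Aho and Lee.

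A *tester* constructs its tests one edge at a time. At each vertex it sees the name of the vertex and a numbered list of the outgoing edges. It learns the head of an edge when it first traverses that edge, and it remembers everything it has seen. We study three problems.

**Problem $U_1$.** *Covering an unknown flow graph.*

Traverse every edge of $G$, using as few tests as possible.

**Problem $U_2$.** *Covering an unknown acyclic flow graph.*

Do the same when $G$ is promised to be acyclic.

**Problem $U_3$.** *Covering an unknown flow graph with addresses.*

Do the same when each visited vertex $v$ displays a number $\alpha(v)$, where $\alpha(u)<\alpha(v)$ whenever $u$ can reach $v$ but $v$ cannot reach $u$.

For a program built only from sequencing, conditionals and while loops, position in the text is an address in this sense.

Our main result determines the worst case of Problem $U_1$ exactly. A deterministic tester covers every flow graph of width $w$ with at most $2^w$ tests, and no tester can guarantee $2^w-1$. The algorithm does not know $w$ and runs its tests one after another. The lower bound holds even if the tester knows $w$, uses randomization, and may suspend and interleave its tests.

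The lower bound uses cycles, but forbidding cycles does not make a polynomial bound possible: Problem $U_2$ requires $2^{\lfloor\sqrt w\rfloor-1}$ tests in the worst case. We also show that a deterministic tester can be forced to use $\Omega(m/\log m)$ tests on a general flow graph of width $O(\log^2m)$. This is nearly one test for each edge. Addresses change the picture, since $w^{O(\log w)}$ tests suffice for Problem $U_3$ when $w\ge2$.

Our model of discovery is that of Deng and Papadimitriou [1999]. They, Albers and Henzinger [2000], and Fleischer and Trippen [2005] bound the number of edge traversals in terms of the *deficiency* $d$, the number of edges that must be added to make the graph Eulerian. The last of these papers obtains competitive ratio $O(d^8)$. The deficiency of a program usually grows with its length. A sequence of $k$ conditionals has deficiency about $k$ and width two, so those results give no bound in terms of width. Our results show that such a bound exists and that, unlike the bound in terms of deficiency, it cannot be polynomial.

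The closest earlier bounds we know concern black-hole search in directed graphs. Czyzowicz et al. [2010] showed that $2^\Delta$ agents may be needed when a vertex of in-degree $\Delta$ destroys every agent that enters it. Kosowski, Navarra, and Pinotti [2011] showed that $O(\Delta2^\Delta)$ synchronous agents suffice. In that setting a lost agent sends back no report, and it is enough to hide one good edge among the leaves of a binary tree. We use the same hiding place. Here, however, every test reports its whole route, and *all* edges, including the wrong leaves, must be coverable by $w$ tests. The main task is to conceal from the tester the edges that make this possible.

Two other ideas are borrowed. Choosing a least-used edge is a standard exploration rule; see Cooper et al. [2011]. We apply it to the changing strong components of the discovered graph. Our bound for Problem $U_3$ is a reduction to the analysis of First-Fit chain partitioning by Bosek et al. [2018], which builds on Kierstead and Smith [2013].

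After some preliminaries, we give the algorithm for Problem $U_1$ and the matching lower bound. We then treat acyclic graphs, small graphs, and graphs with addresses.

## 2. Width and Closed Sets

A set $A$ of vertices is *closed* if $s\in A$, $t\notin A$, and no edge enters $A$. The edges leaving $A$ are its *exits*. A *positive flow* assigns a positive integer to every edge and is conserved at all vertices other than $s$ and $t$.

**Lemma 2.1.** Let $G$ have width $w$.

i) Every test traverses exactly one exit of a closed set, and does so once. Hence a closed set has at most $w$ exits.

ii) If $G$ has a positive flow of value $W$, then $w\le W$.

*Proof.* A test starts inside a closed set, ends outside it, and cannot reenter it. This gives (i). Part (ii) is the correspondence between flows and covering paths in Section 4 of Aho and Lee [1987]. Replace each edge by as many copies as its flow, add $W$ edges from $t$ to $s$, and cut an Euler tour at the added edges. □

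During testing, an edge is *new* if it has not yet been traversed. A visited vertex is *unfinished* if a new edge leaves it. We write $H$ for the graph of visited vertices and traversed edges. Initially $H$ consists of $s$. All edges of $G$ have been traversed exactly when no vertex is unfinished.

**Lemma 2.2.** Let $z$ be a new edge, and let $A$ be the set of vertices that can reach the tail of $z$ in $G$. Then $A$ is closed. From every visited vertex of $A$, an unfinished vertex of $A$ can be reached in $H$.

*Proof.* The first assertion is immediate. For the second, take a walk in $G$ from the given vertex that ends by traversing $z$. The tail of its first new edge is the required vertex. □

## 3. An Algorithm for General Flow Graphs

The *load* of an edge is the number of completed tests that have traversed it. The algorithm exhausts the strong component of $H$ in which it stands, and it balances the loads on the edges leaving that component.

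**Algorithm 1.** *Covering an unknown flow graph.*

While some vertex is unfinished, start a test at $s$ and repeat the following until the test reaches $t$.

1. Let $K$ be the strong component of $H$ containing the current vertex.
2. If $K$ contains an unfinished vertex, go to one by a shortest path in $H$ and traverse a new edge from it.
3. Otherwise, consider the edges leaving $K$ from whose heads an unfinished vertex can be reached in $H$. If there are any, choose one of least load, go to its tail by a shortest path in $H$, and traverse it.
4. If neither Step 2 nor Step 3 applies, go to $t$ by a shortest path in $H$. □

Step 4 is executed only when no unfinished vertex is reachable in $H$. In that case $H$ contains everything reachable from the current vertex in $G$, including $t$.

**Theorem 3.1.** Algorithm 1 covers a flow graph of width $w$ with at most $\min(2^w,m)$ tests, of total length $O(mn)$. If the graph is acyclic, it uses at most $2^{w-1}$ tests.

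*Proof.* Between two traversals of new edges, $H$ is fixed and a test follows a simple path through its strong components. Thus every test terminates. An unfinished vertex is reachable when a test starts, and Step 3 preserves this property, so every test traverses a new edge. The bounds $m$ and $O(mn)$ follow.

Suppose that an edge $z$ is still new after $R$ tests. Let $A$ be the closed set of Lemma 2.2, and let $X$ be the set of its exits used by these tests. For $g\in X$, let $\lambda(g)$ be the load of $g$ after the $R$ tests. By Lemma 2.1,
$$|X|\le w,\qquad R=\sum_{g\in X}\lambda(g).$$

Consider an exit $g$ with $\lambda(g)\ge2$, and its last traversal in these tests. This traversal is not that of a new edge. It is not part of a path inside a strong component, because an exit lies on no cycle. It is not made in Step 4, because by Lemma 2.2 that step never starts in $A$. Hence $g$ was the edge chosen in Step 3. Let $H_g$ and $K_g$ be the graph and the component at the moment of this choice.

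The component $K_g$ lies in $A$. It has no unfinished vertex, so it does not contain the tail of $z$. A path in $G$ from $K_g$ to that tail therefore contains an edge $f$ from $K_g$ to $A-K_g$, and $f$ belongs to $H_g$. By Lemma 2.2, $f$ was eligible in Step 3. The load of $g$ was then $\lambda(g)-1$, so at least $\lambda(g)-1$ completed tests had traversed $f$.

Each of these tests went on from $f$ to an exit $g'$. In $H_g$, the tail of $g'$ is reachable from the tail of $g$. The converse fails, since otherwise the head of $f$ would belong to $K_g$.

For $g'\in X$, write $g\succ g'$ if, in $H_g$, the tail of $g$ can reach the tail of $g'$ but not conversely. When $\lambda(g)=1$, let $g\succ g'$ hold for no $g'$. We have shown that every $g\in X$ satisfies
$$\lambda(g)\le 1+\sum_{g':\,g\succ g'}\lambda(g'). \tag{1}$$

Although $\succ$ refers to different moments for different exits, it has no cycle. Suppose it had one, and let $g$ be the exit on the cycle whose last traversal came latest. Since $H$ only grows, all the paths witnessing the cycle are present in $H_g$. The tails of the exits on the cycle are then mutually reachable in $H_g$, contrary to the relation between $g$ and its successor.

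We may therefore number the exits $g_1,g_2,\ldots$ so that $g_i\succ g_j$ implies $j<i$. Induction on (1) gives $\lambda(g_i)\le2^{i-1}$. Hence $R\le2^{|X|}-1\le2^w-1$, and no edge remains new after $2^w$ tests.

If $G$ is acyclic, $z$ is itself an exit of $A$, and it is unused. Then $|X|\le w-1$. □

## 4. A Matching Lower Bound

In Sections 4 and 5 the tester may keep several tests in progress and advance them in any order. It is charged for each test it starts. In particular, it may abandon a test at any point.

### 4.1. Resistant Families

A *family* is a finite set of graphs with the same vertices and the same numbered outgoing edges. Only the heads of the edges vary. An *adversary* for a family is a deterministic rule that announces the head of each new edge as it is traversed, so that its answers always agree with some member. The tester may know the family.

A family of flow graphs is *$R$-resistant* if it has an adversary that keeps some edge new as long as at most $R$ tests have been started.

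**Lemma 4.1.** Let $\mathcal F$ be an $R$-resistant family of flow graphs of width at most $w$.

i) Every deterministic tester needs more than $R$ tests on some member of $\mathcal F$.

ii) For every randomized tester and every $\varepsilon>0$, there is a flow graph of width at most $w$ that the tester covers within $R$ tests with probability less than $\varepsilon$. This graph is acyclic if the members of $\mathcal F$ are.

*Proof.* For (i), play the adversary until the tester starts test $R+1$, if it ever does, and take a member that agrees with all the answers.

For (ii), choose $B$ members independently and uniformly. Join them in series, identifying the sink of each with the source of the next. Concatenating tests shows that the width is at most $w$. Fix the random choices of the tester, and stop it before it starts test $R+1$.

Let $\mathcal F_i$ be the set of members consistent with what has been seen in the $i$th copy. Put $Z_i=1/|\mathcal F_i|$ if every head seen in that copy is the one the adversary would have announced, and $Z_i=0$ otherwise. Given the history, the copies are independent and uniform on the sets $\mathcal F_i$.

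Traversing a new edge in copy $i$ changes only $Z_i$. Suppose $Z_i>0$, and let $\mathcal F_i'\subseteq\mathcal F_i$ consist of the members that agree with the adversary's next answer. Then $Z_i$ becomes $1/|\mathcal F_i'|$ with probability $|\mathcal F_i'|/|\mathcal F_i|$, and zero otherwise. Thus the expectation of $\prod_i(1-Z_i)$ stays equal to $(1-1/|\mathcal F|)^B$.

If all edges get covered, every $Z_i$ is zero and the product is one. This event therefore has probability at most $(1-1/|\mathcal F|)^B$, which is below $\varepsilon$ for large $B$. Averaging over the random choices of the tester gives a fixed graph with the required property. □

### 4.2. A Chain of Trees

A *tree of depth $d$* is a complete binary out-tree with $2^d-1$ vertices, together with two more edges leaving each bottom vertex. These $2^d$ *leaf edges* are numbered from left to right, and their heads are specified separately.

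One leaf edge will be designated *secret*. The *spine* consists of the $d$ vertices on the path from the root to the tail of the secret edge. Each spine vertex has exactly one outgoing edge that is neither on this path nor secret. These $d$ edges are the *side edges*.

Let $N=2^w$. Take trees $T_1,\ldots,T_N$ of depth $w$, with roots $r_1,\ldots,r_N$ and secret edges $x_1,\ldots,x_N$. Add vertices $s$, $t$, $r_{N+1}$ and $h_0,\ldots,h_N$, and connect them as follows.

i) The secret edge $x_j$ leads to $h_{j-1}$. Every other leaf edge of $T_j$ leads to $r_{j+1}$.

ii) For $1\le j\le N$, the vertex $h_j$ has $w$ outgoing edges. The $i$th leads to the head of the $i$th side edge of $T_j$.

iii) There are edges $(s,r_1)$, $(h_0,r_1)$, $(r_{N+1},h_N)$ and $(r_{N+1},t)$.

Let $\mathcal G_w$ be the family obtained from all choices of $x_1,\ldots,x_N$. Its members have $O(4^w)$ edges.

The secret edge of each tree closes a loop through the wrong branches of the preceding tree. These loops make the graph easy to cover once they are known. But a test that enters such a loop is already too far along to use what it learns there about the preceding secret.

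**Lemma 4.2.** Every member of $\mathcal G_w$ has width $w$.

*Proof.* Let $C_0$ consist of $h_0$ and the spine of $T_1$. For $1\le j\le N$, let $C_j$ consist of $h_j$, the vertices of $T_j$ off its spine, and the spine of $T_{j+1}$. For $j=N$, the last of these means $r_{N+1}$ alone.

The set $C_0$ is a cycle. For $j\ge1$, every vertex of $T_j$ off the spine can reach $r_{j+1}$, and $r_{j+1}$ reaches $h_j$ along the next spine. In turn, $h_j$ reaches all the vertices of $T_j$ off the spine, and also $r_{j+1}$, which is the head of the last side edge. Hence each $C_j$ is strongly connected.

Apart from the edges at $s$ and $t$, the only edges not inside these sets are the side edges. The $w$ side edges of $T_j$ lead from $C_{j-1}$ to $C_j$. They are the exits of a closed set, so the width is at least $w$. Conversely, let test $i$ use the $i$th side edge of every tree, and let the first test also traverse all edges inside each $C_j$. These $w$ tests cover the graph. □

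**Lemma 4.3.** The family $\mathcal G_w$ is $(2^w-1)$-resistant.

*Proof.* Say that a test has *passed* $T_j$ once it has arrived at $r_{j+1}$. In every member, $r_{j+1}$ lies in $C_j$ and the edge $x_j$ lies in $C_{j-1}$. Therefore:

(∗) A test cannot traverse $x_j$ after it has passed $T_j$.

The adversary fixes $x_N$ at the outset. For $j<N$, it leaves $x_j$ undecided until $N-j$ tests have passed $T_j$. Until then it announces $r_{j+1}$ as the head of every leaf edge of $T_j$ that is tried. When the $(N-j)$th test passes, it chooses for $x_j$ a leaf edge that is still new.

We check that the adversary can always continue in this way. The choice of $x_j$ affects only the leaf edges of $T_j$ and the edges leaving $h_j$.

First, no test reaches $h_j$ while $x_j$ is undecided. Such a test would have to traverse $x_{j+1}$. When that edge was fixed, it was new and $N-j-1$ tests had passed $T_{j+1}$. By (∗), the test traversing it is not one of those. All these $N-j$ tests have visited $r_{j+1}$, so $x_j$ has already been fixed.

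Second, a new leaf edge is available when $x_j$ must be chosen. Every walk from $r_{j+1}$ back into $T_j$ goes through $h_j$. Thus, while $x_j$ is undecided, each test traverses at most one leaf edge of $T_j$, and it passes $T_j$ by doing so. At most $N-j<N$ leaf edges have been used.

Finally, suppose that at most $N-1$ tests are started. While $x_1$ is undecided, $T_1$ has a new leaf edge. When $x_1$ is fixed, all $N-1$ tests have passed $T_1$, and by (∗) the edge $x_1$ stays new. □

Combining Theorem 3.1 with Lemmas 4.1–4.3 gives the main result.

**Theorem 4.1.** For every $w\ge1$, the least number of tests that a tester can guarantee on all flow graphs of width at most $w$ is exactly $2^w$. Every deterministic tester needs at least $2^w$ tests on some such graph with $O(4^w)$ edges. For every randomized tester and every $\varepsilon>0$, there is a flow graph of width at most $w$ on which it needs at least $2^w$ tests with probability greater than $1-\varepsilon$. □

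Splitting the origin into a source and a sink turns the least-repetitious postman tour of Aho and Lee, without capacity upper bounds, into a covering-paths problem. Theorem 4.1 therefore also gives the exact worst-case number of returns to the origin needed to traverse an unknown strongly connected graph whose optimal tour returns $w$ times.

## 5. Acyclic Graphs and Small Graphs

Each tree in the preceding construction delays the tester by one test. We now give a recursive construction in which each level doubles the delay.

### 5.1. Locks

A *lock* is a directed graph with an *entry* $a$ of in-degree zero and two terminals of out-degree zero, the *ordinary* terminal $b$ and the *secret* terminal $c$. Every vertex is reachable from $a$ and can reach a terminal.

A lock has *loss* $k$ if it has an integer flow, positive on every edge, that carries $k$ units from $a$ to $b$ and one unit from $a$ to $c$. By adding paths, it can then carry any $p\ge k$ units to $b$ and any $q\ge1$ units to $c$.

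A *pass* is a walk starting at $a$. Passes may be interleaved. A family of locks is *$\tau$-secure* if it has an adversary that prevents every pass from reaching $c$ as long as at most $\tau$ passes have been started.

If we take $a$ as source and join $b$ and $c$ to a new sink, a $\tau$-secure family of loss $k$ becomes a $\tau$-resistant family of flow graphs. By Lemma 2.1 their width is at most $k+1$.

The *basic* family has two members. In each, $a$ has one edge to $b$ and one to $c$, and the members differ in how these edges are numbered. This family is acyclic and 1-secure, and it has loss 1.

### 5.2. Acyclic Graphs

**Lemma 5.1.** Suppose there is a $\tau$-secure family $\mathcal L$ of acyclic locks of loss $k$, where $\tau\ge1$, and let $2^d>\tau$. Then there is a $2\tau$-secure family of acyclic locks of loss $k+2d$.

*Proof.* Let $M=2^d$. Take a tree of depth $d$ with root $a$ and secret edge $x$. Take disjoint copies $S,Q_1,\ldots,Q_{M-1}$ of members of $\mathcal L$. Let $q_i$ be the entry of $Q_i$, and put $q_M=b$.

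For $1\le i\le M$, let $B_i$ be the set of tree vertices off the spine whose leftmost leaf edge has number $i$. If $B_i$ is nonempty, it is a path of left edges ending at the tail of leaf edge $i$, and we let $u_i$ be its first vertex. Otherwise let $u_i=q_i$. Connect the parts as follows.

i) The secret edge leads to the entry of $S$. Every other leaf edge, with number $i$, leads to $q_i$.

ii) The ordinary terminal of $S$ is identified with $u_1$, and its secret terminal with $c$.

iii) The ordinary terminal of $Q_i$ is identified with $q_{i+1}$, and its secret terminal with $u_{i+1}$.

The new family consists of all locks obtained in this way.

*Acyclicity.* Arrange the parts in the order
$$\text{spine},\ S,\ B_1,\ Q_1,\ B_2,\ Q_2,\ \ldots,\ Q_{M-1},\ B_M,\ b,\ c,$$
with each part in topological order and the inner locks listed without their terminals. Call an edge a *bypass* if it is a side edge or the right edge of a tree vertex off the spine. Every bypass ends at some $u_i$, and a bypass that starts in $B_{i'}$ ends at a $u_i$ with $i>i'$. All other edges plainly go forward, so the lock is acyclic.

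*Loss.* Consider a position within $B_i$ or $Q_i$, or between them. At most $d$ side edges pass over it. A right edge from a vertex $v$ off the spine passes over it only if leaf edge $i$ lies on the left branch below $v$. There are at most $d-1$ such vertices. Thus at most $2d-1$ bypasses pass over the position.

Start $k+2d+1$ units at $a$ and route them forward. Put one unit on each bypass, and send all other units at a tree vertex along its other edge. In $S$, send one unit to the secret terminal and the rest to the ordinary terminal. In each $Q_i$, send $k$ units to the ordinary terminal and the rest to the secret terminal.

The lock $S$ receives $k+d+1$ units. At each later position, one unit has gone to $c$ and at most $2d-1$ are on bypasses, so at least $k+1$ remain. Hence each $Q_i$ receives at least $k+1$ units. Alongside $B_i$, at most $k$ of the remaining units go directly from $Q_{i-1}$ to $q_i$, so every left edge leaving a vertex of $B_i$ carries at least one. The flow can therefore be made positive everywhere, and it delivers $k+2d$ units to $b$.

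*Security.* The adversary leaves $x$ undecided until $\tau$ passes have traversed leaf edges. Meanwhile it announces $q_i$ as the head of leaf edge $i$, and it plays the adversary of $\mathcal L$ separately in each $Q_i$. At most $\tau$ passes enter any $Q_i$ in this period, so none reaches its secret terminal. The answers are therefore consistent with every choice of $x$ among the new leaf edges.

Since $M>\tau$, a new leaf edge remains at the end of this period. The adversary chooses it as $x$, fixes the $Q_i$ consistently with its answers, and then plays the adversary of $\mathcal L$ in $S$. The $\tau$ passes that have already left the tree cannot enter $S$. Of at most $2\tau$ passes, then, at most $\tau$ enter $S$, and none reaches $c$. □

**Theorem 5.1.** Let $w\ge4$. Every deterministic tester needs more than $2^{\lfloor\sqrt w\rfloor-1}$ tests on some acyclic flow graph of width at most $w$. For every $\varepsilon>0$, the same holds for every randomized tester with probability greater than $1-\varepsilon$.

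*Proof.* Start from the basic family and apply Lemma 5.1 with $d=1,2,\ldots,j$. The result is $2^j$-secure and has loss $1+j(j+1)$. It gives a $2^j$-resistant family of acyclic flow graphs of width at most $j^2+j+2$. For $j=\lfloor\sqrt w\rfloor-1\ge1$, this is at most $(j+1)^2\le w$. Apply Lemma 4.1. □

### 5.3. Small Graphs

When cycles are allowed, one inner lock can do the work of all the $Q_i$. The graph then has hardly more edges than the number of tests it forces.

**Theorem 5.2.** For infinitely many $m$, every deterministic tester needs $\Omega(m/\log m)$ tests on some flow graph with $m$ edges and width $O(\log^2m)$.

*Proof.* Let $\mathcal L$ be a $\tau$-secure family of locks of loss $k$, and let $2^d>\tau\ge1$. Take a tree of depth $d$ with root $a$, two copies $S$ and $Q$ of members of $\mathcal L$, and a vertex $h$. Let $q$ be the entry of $Q$.

The secret edge leads to the entry of $S$, and all other leaf edges lead to $q$. The ordinary and secret terminals of $S$ are $q$ and $c$. Those of $Q$ are $b$ and $h$. The vertex $h$ has an edge to the head of each side edge; one of these heads is $q$.

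Send one unit through each side edge and on to $q$. Send $k+1$ units through $S$, with $k$ going to $q$ and one to $c$. Let $Q$ carry $k+d$ units to $b$ and one further unit to $h$, which returns to $q$. Every edge still without flow lies on a cycle through $q$ and $h$, and we add such cycles. Hence the new locks have loss $k+d$.

The adversary of Lemma 5.1 shows that the new family is $2\tau$-secure. While the secret edge is undecided, no pass reaches $h$, so each pass traverses at most one leaf edge and enters $Q$ at most once. A pass that has left the spine can never return to it, so at most $\tau$ passes enter $S$, once each.

Start from the basic family and take $d=1,\ldots,j$. The result is $2^j$-secure and has loss $O(j^2)$. Its number of edges satisfies $m_j=2m_{j-1}+\Theta(2^j)$, so $m_j=\Theta(j2^j)$. Lemma 4.1(i) completes the proof. □

## 6. Flow Graphs with Addresses

In all these constructions the tester cannot tell which of two unfinished vertices comes first. Addresses supply that information.

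**Algorithm 2.** *Covering with addresses.*

While some vertex is unfinished, start a test at $s$ and repeat the following until the test reaches $t$.

1. If an unfinished vertex is reachable in $H$ from the current vertex, choose one of least address, go to it in $H$, and traverse a new edge from it.
2. Otherwise, go to $t$ in $H$. □

A *$k$-ladder* in a partial order consists of distinct elements $x_1<\cdots<x_k$ and $y_1<\cdots<y_k$, where $x_i<y_j$ for $i\le j$, and $x_i$ and $y_j$ are incomparable for $i>j$. We use the following bound on First-Fit, due to Bosek et al. [2018].

**Lemma 6.1.** Let a finite partial order have no $k$-ladder and no antichain of more than $W$ elements, where $W\ge2$. Suppose it is partitioned into nonempty chains $P_1,\ldots,P_R$ so that, whenever $r<r'$, every element of $P_{r'}$ is incomparable with some element of $P_r$. Then $R\le W^{O(\log W+\log k)}$. □

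**Theorem 6.1.** Algorithm 2 covers a flow graph with addresses, of width $w\ge2$, with $w^{O(\log w)}$ tests.

*Proof.* In this proof, components are strong components of $G$. Call an edge *crossing* if it joins different components. Let $D$ be the acyclic graph obtained by contracting each component and subdividing each crossing edge. Its nodes are the components and the crossing edges, and $w$ paths cover all its nodes and arcs.

For test $r$, let $P_r$ contain the crossing edges first traversed by that test. Let it also contain a pair $(r,K)$ for each component $K$ such that the test traverses a new edge with tail in $K$. The *position* of a crossing edge is its own node of $D$, and that of $(r,K)$ is $K$.

Order the union of the $P_r$ by putting $p<p'$ if $D$ has a path of positive length from the position of $p$ to that of $p'$. Each $P_r$ is a nonempty chain. We verify the hypotheses of Lemma 6.1.

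*Antichains.* Suppose a test is in a component $K$ that contains the tail of a new edge. An unfinished vertex of $K$ is then reachable in $H$, and every reachable vertex outside $K$ has a larger address. So the test either uses up all new edges with tails in $K$, or leaves $K$ by a new edge.

At most $w$ edges leave $K$, since a test can use only one of them. Hence at most $w+1$ elements have position $K$. An antichain occupies at most $w$ positions, so it has at most $w(w+1)$ elements.

*Ladders.* Given a $k$-ladder, let $Y$ be the set of nodes of $D$ that can reach the position of $x_k$. For $i\le k-2$, the position of $y_i$ is outside $Y$. Otherwise either $y_i<x_k$, or the two have the same position and $x_{k-1}<y_i$.

Thus a path from the position of $x_i$ to that of $y_i$ contains an arc leaving $Y$. These arcs are distinct for distinct $i$, because a common arc for $i<j$ would give $x_j<y_i$. No arc enters $Y$, so at most $w$ arcs leave it. Therefore $k\le w+2$.

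*Incomparability.* Let $p\in P_{r'}$ and $r<r'$. Let $K'$ be the component of $p$ if $p$ is a pair, and the component of its tail if $p$ is an edge. Throughout test $r$, some new edge has its tail in $K'$. Let $A$ be the closed set of vertices that can reach $K'$, and let $g$ be the exit of $A$ used by test $r$.

Suppose first that $g$ was new, so that $g\in P_r$. There are three cases.

i) If $p$ is an edge, then $p$ and $g$ are distinct exits of $A$ and are incomparable.

ii) If $p$ is a pair and the tail of $g$ is outside $K'$, then $g$ is incomparable with $p$.

iii) If $p$ is a pair and the tail of $g$ is in $K'$, then $(r,K')\in P_r$ is incomparable with $p$.

Suppose instead that $g$ was not new. By Lemma 2.2, Step 2 never starts in $A$. So $g$ was traversed in Step 1, on the way from a vertex of $A$ to a chosen vertex $y\notin A$. By the same lemma, an unfinished vertex $x\in A$ was also available, and hence $\alpha(y)\le\alpha(x)$.

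If $K'$ could reach $y$, then $x$ could reach $y$ but not conversely, giving $\alpha(x)<\alpha(y)$. Thus the component $K$ of $y$ neither reaches $K'$ nor is reached from it. The element $(r,K)\in P_r$ is incomparable with $p$.

Lemma 6.1 now applies with $W=w(w+1)$ and $k=w+3$. □

## 7. Conclusions

The optimum of the covering-paths problem controls the number of tests even when the flow graph must be discovered. The price of discovery does not depend on the size of the graph: in the worst case, $w$ tests become exactly $2^w$. Table 1 collects the bounds for width $w\ge2$. The upper bounds are deterministic and sequential, and the lower bounds allow randomization and interleaving.

| PROBLEM | LOWER BOUND | UPPER BOUND |
|---|---|---|
| $U_1$ (general) | $2^w$ | $2^w$ |
| $U_2$ (acyclic) | $2^{\lfloor\sqrt w\rfloor-1}$ | $2^{w-1}$ |
| $U_3$ (addresses) | $w$ | $w^{O(\log w)}$ |

Table 1. Worst-case number of tests.

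Only the first row is tight. We have not determined whether acyclic graphs can always be covered with $2^{o(w)}$ tests, or whether addresses permit a bound polynomial in $w$.
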